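# The Optimal Episode Complexity of Cooperative Multi-Agent Reinforcement Learning with Gaussian Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine how many episodes zeroth-order Multi-Agent Reinforcement Learning (MARL) needs when the agents explore by Gaussian perturbations of their policy parameters. The method of Zhang and Zavlanos uses $O(d^3\epsilon_J^{-3}\epsilon^{-2})$ episodes to find a $d$-dimensional policy at which an $\epsilon_J$-accurate Gaussian smoothing of the team objective has squared gradient norm at most $\epsilon$. We prove that every method whose perturbations are at least as large as the smoothing needs $\Omega(d^2\epsilon_J^{-3}\epsilon^{-2})$ episodes, whatever its gradient estimator, update rule or communication. The bound holds when $\epsilon$ is below a polylogarithmic threshold and $d\gtrsim\epsilon^{-2}$, up to a logarithm. We also show that their method attains this bound with a larger stepsize. In this setting, their episode count can therefore be improved by a factor of order $d$ and no more. In particular, the $\epsilon^{-3/2}$ rates known from variance reduction and from Goldstein stationarity cannot be obtained without a worse dependence on the dimension.

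**Index Terms**—Zeroth-order optimization, multi-agent reinforcement learning, lower bounds.

## I. Introduction

Cooperating agents that cannot see each other's states and actions can still learn from their returns. Zhang and Zavlanos [1] let each agent add Gaussian noise to its own policy parameters, estimate the team return by consensus, and move along its perturbation in proportion to the change in that estimate. After $K$ episodes, the mean squared gradient of the smoothed objective is $O(d^{1.5}\epsilon_J^{-1.5}K^{-0.5})+\epsilon/2$. They leave tighter bounds on $K$ open.

It is natural to expect that a better estimator would improve the rate $K^{-0.5}$. Variance reduction gives the rate $K^{-2/3}$ for Gaussian policies, with constants that depend on the dimension. The same rate is known for Goldstein stationarity. We show that, in high dimension, no use of the episodes can improve on residual feedback by more than a constant factor.

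**Related work:** Stationarity of a Gaussian smoothing was studied in [2]. Residual feedback was introduced in [3] and refined with filters in [4], and a related multi-agent method is analyzed in [5]. Variance-reduced policy gradients need $O(\epsilon^{-3/2})$ episodes [6]. The methods in [7], [8] also have this dependence, but they only make an average of nearby gradients small.

The closest lower bounds that we know of are [9], [10]. They concern Goldstein stationarity and allow query points to be chosen without perturbation. In our notation, they have order $d\,\epsilon_J^{-1}\epsilon^{-3/2}$. Quadratic dependence on $d$ is known for noisy convex problems [11]. The $\Omega(\epsilon^{-2})$ bounds in [12], [13] rely on adversarially designed gradient or score feedback. That freedom is absent here, since the scores are Gaussian and the noise is one scalar per episode.

We borrow several ideas. Chains of hidden directions come from [14], and our use of dyadic scales was suggested by Bourgain's embedding of trees [15]. The bound on mutual information by Fisher information goes back to Efroimovich; see [16]. That the Hessian trace governs random-direction methods is used in [17].

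**Contributions:** Our main result is the lower bound in Theorem 3.5. It holds jointly in the dimension, both accuracies, the Lipschitz constant, the initial gap and the noise variance. Theorem 3.7 matches it up to an absolute constant. The proof uses two constructions. The first is a gate that a perturbed policy passes only if its center is close to a hidden target. The second is a binary search tree that forces the learner through $T$ gates while adding only $O(\log^{3/2}T)$ to the Lipschitz constant.

Section II states the problem, Section III presents the construction and the results, and Section IV concludes. The proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

Consider $N$ agents, where agent $i$ owns a block $\theta_i$ of $\theta\in\mathbb R^d$. An episode run with $\theta$ gives agent $i$ a return $J_i(\theta,\xi)$ with mean $J_i(\theta)$. The noise $\xi$ is independent across episodes. The team objective and its smoothing are
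$$J=\frac1N\sum_{i=1}^NJ_i,\qquad J_\delta(\theta)=\mathbb E\,J(\theta+\delta u),\quad u\sim\mathcal N(0,I_d).$$

**Assumption 2.1.** The function $J$ is $L_0$-Lipschitz, and $\sup J-J(0)\le\Delta$.

**Assumption 2.2.** Every local return has variance at most $\sigma^2$ and third absolute central moment at most $2\sigma^3$. Local returns from the same episode differ by at most $B$.

As in [1], we set $\delta=\epsilon_J/(L_0\sqrt d)$, which ensures $|J_\delta-J|\le\epsilon_J$. We seek $\hat\theta$ such that
$$\mathbb E\|\nabla J_\delta(\hat\theta)\|^2\le\epsilon.\tag{1}$$

**Definition 2.3.** A *Gaussian exploration method* runs its episodes in batches. Using all previous data of all agents, it chooses a center $\theta_k$ and a radius $\delta_k$ for every episode in the next batch. It then uses fresh randomness to draw directions $u_k$. Each has conditional law $\mathcal N(0,I_d)$, but directions in one batch may be arbitrarily dependent. The method observes the directions and all local returns at the points $\theta_k+\delta_ku_k$. After $K$ episodes it outputs any $\hat\theta\in\mathbb R^d$.

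This class contains the one-point, symmetric two-point and residual-feedback schemes discussed in [1]. It also permits value tracking, momentum, filters, regression, importance weighting, and the use of one direction at several centers.

Throughout, $d\ge2$, $\epsilon\le L_0^2$ and $\epsilon_J\le\min\{\Delta,\sigma\}$. The letters $c,C$ denote positive absolute constants. Define
$$K_*=\frac{\Delta\sigma^2L_0^4\,d^2}{\epsilon_J^3\,\epsilon^2}=\frac{\Delta\sigma^2L_0\sqrt d}{\delta^3\epsilon^2}.\tag{2}$$
For the lower bound we assume that, for a sufficiently large absolute constant $C_0$,
$$C_0\log^3K_*\ \le\ \frac{L_0^2}{\epsilon}\ \le\ \frac1{C_0}\sqrt{\frac d{\log K_*}}.\tag{3}$$
The parameters $\Delta$, $\sigma$ and $\epsilon_J$ enter this condition only through logarithms.

## III. Instance Design and Theoretical Analysis

### A. A Hard Objective

We first construct a normalized objective $f$. Let
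$$\ell=\frac{L_0}{48\sqrt\epsilon},\qquad h=\Big\lfloor\log_2\frac{\ell^2\Delta}{1500\,\epsilon_J}\Big\rfloor,\qquad T=2^h-1,$$
$$m=\Big\lfloor\frac d{10^6\ell^4}\Big\rfloor,\qquad n=d-hm,\qquad s=\frac\ell{\sqrt n}.$$
Condition (3) gives
$$h\ge1,\quad 2^h\le K_*,\quad 20h^{3/2}\le\ell\le K_*,\quad n\ge d/2,\quad m\ge C_0\log K_*.\tag{4}$$
Write $x\in\mathbb R^d$ as $(y,r_1,\dots,r_h)$, with $y\in\mathbb R^n$ and $r_j\in\mathbb R^m$. The normalized smoothing parameter is $s$, so a perturbation of $y$ has length close to $\ell$.

Take the complete binary tree with leaves $0,\dots,T$. Number its internal nodes $1,\dots,T$ so that node $q$ separates leaves $q-1$ and $q$. Node $q$ has *level* $j$ if it is an odd multiple of $2^{j-1}$. Its *left leaves* are then $q-2^{j-1},\dots,q-1$, and its *right leaves* are $q,\dots,q+2^{j-1}-1$.

Each leaf has a *target* $z_t\in\mathbb R^n$ with $\|z_t\|\le20$. Each node has a *key*, which is a unit vector $v_q\in\mathbb R^m$. For $1\le j\le h$, starting from $U_1=0$, put
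$$w_j=1300\Big(j+\frac{2^j}h\Big),\quad \Lambda_j=20h+\frac\ell j,\quad H_j=U_j+2w_j,\quad U_{j+1}=U_j+H_j+w_j.$$
For a leaf $t$ and a node $q$ of level $j$, define
$$A_t(y)=\ell\,(\|y-z_t\|-\ell)_+,\qquad D_q(r)=|\langle v_q,r\rangle-w_j|+2\|r-\langle v_q,r\rangle v_q\|.$$
If $q$ is the ancestor of $t$ at level $j$, let
$$\phi_{t,j}(x)=\begin{cases}H_j-\Lambda_jD_q(r_j),&t\ge q,\\[2pt] \max\big\{-\|r_j\|,\ w_j-D_q(r_j)+\mathbb 1_{\{t=q-1\}}(2-A_t(y))_+\big\},&t<q.\end{cases}\tag{5}$$
The objective is
$$f=\max_{0\le t\le T}P_t,\qquad P_t(x)=-A_t(y)+\sum_{j=1}^h\phi_{t,j}(x).\tag{6}$$

While leaf $t$ attains the maximum, the term $-A_t$ draws $y$ towards $z_t$. Near $z_t$, the gate $(2-A_t)_+$ opens and exposes the key $v_{t+1}$. Moving along that key passes the maximum to leaf $t+1$. Each $P_t$ involves only $h$ keys. A sum over all $T$ links would have Lipschitz constant of order $\sqrt T$, which would restrict us to $\Delta=O(\epsilon_J)$.

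**Lemma 3.1.** *The function $f$ is $8\ell$-Lipschitz, $f(0)\ge0$, and $\sup f\le11700\cdot2^h$. For a node $q$ of level $j$ and any $x$:*

*(a) If $D_q(r_j)\ge w_j/2$, no right leaf of $q$ attains the maximum in (6).*

*(b) If $\Lambda_jD_q(r_j)\le1$ and $\max_tA_t(y)\le1290$, no left leaf of $q$ attains it.*

We say that $x$ *finds the key* of a level-$j$ node $q$ if $\langle v_q,r_j\rangle>\|r_j\|/2$. The next lemma locates all approximate stationary points of the smoothing $f_s$, including saddle points.

**Lemma 3.2.** *If $\|\nabla f_s(\bar x)\|\le1/3$, then $\bar x$ finds the key of node $T$.*

### B. Lower Bound for Gaussian Exploration

Draw the keys uniformly from the unit sphere. Let $z_t$ be the projection of $\zeta_t\sim\mathcal N(0,100I_n/n)$ onto the ball of radius $20$. All these draws are independent.

Run a Gaussian exploration method on $f$ for $K\le K_*$ episodes, with centers $\bar x_k$ and radii satisfying $s_k^2\ge(1-\ell^{-2})s^2$. At $x_k=\bar x_k+s_ku_k$, it receives $f(x_k)$ plus independent $\mathcal N(0,\bar\sigma^2)$ noise. Define two kinds of events:

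- $\mathcal V_q$: some $x_k$, or the output, finds the key of node $q$.
- $\mathcal Z_t$: the first block $\bar y_k$ of some center satisfies $\|\bar y_k-z_t\|\le3$.

The next two lemmas show that no target can be skipped and that the costs of finding the targets add up.

**Lemma 3.3.** $\ \mathbb P(\mathcal V_T)\le\mathbb P\big(\bigcap_{t<T}\mathcal Z_t\big)+4/K_*$.

**Lemma 3.4.** $\ \displaystyle\mathbb P\Big(\bigcap_{t<T}\mathcal Z_t\Big)\le\frac{800\,\ell^2K}{n^2T\bar\sigma^2}+\frac3{nT}$.

Rescaling $f$ gives the main result.

**Theorem 3.5 (Lower Bound).** *Let (3) hold. Fix any number of agents and any partition of the parameters. Consider a Gaussian exploration method with $K\le cK_*$ episodes and radii satisfying*
$$\delta_k^2\ge(1-\epsilon/L_0^2)\,\delta^2.$$
*There is a MARL problem satisfying Assumptions 2.1 and 2.2, with $B=0$, on which*
$$\mathbb P\big(\|\nabla J_\delta(\hat\theta)\|^2>4\epsilon\big)\ge\tfrac23.$$
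*In particular, the method does not satisfy (1).*

All agents in this problem receive the same return, so the bound holds for every communication graph and any amount of consensus. Lowering the Lipschitz constant extends it to higher accuracy and to smaller radii.

**Corollary 3.6.** *In place of (3), suppose that*
$$C_0\log^3K_*\le\lambda\le\min\Big\{\frac{L_0^2}\epsilon,\ \frac1{C_0}\sqrt{\frac d{\log K_*}}\Big\}.$$
*A Gaussian exploration method with $\delta_k^2\ge(1-1/\lambda)\delta^2$ that satisfies (1) under Assumptions 2.1 and 2.2 needs at least $c\sqrt\lambda\,\Delta\sigma^2L_0^3d^2\epsilon_J^{-3}\epsilon^{-3/2}$ episodes.*

Thus a method with $\delta_k\ge\delta$ and a general guarantee $O(d^a\epsilon_J^{-3}\epsilon^{-3/2})$ must have $a\ge9/4$.

### C. Optimality of Distributed Residual Feedback

Let $W$ be doubly stochastic, with $\rho_W=\|W-\mathbf 1\mathbf 1^\top/N\|<1$. Let $\vec J^{\,k}$ collect the local returns at $\theta_k+\delta u_k$. Algorithm 1 of [1] computes either $\mu^k=W^{N_c}\vec J^{\,k}$ or, with value tracking, $\mu^k=W^{N_c}(\mu^{k-1}+\vec J^{\,k}-\vec J^{\,k-1})$. It then sets
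$$\theta_{i,k+1}=\theta_{i,k}+\frac\alpha\delta(\mu_i^k-\mu_i^{k-1})\,u_{i,k}.\tag{7}$$
We initialize it with one extra episode, taking $\theta_{-1}=\theta_0=0$ and $\mu^{-1}=W^{N_c}\vec J^{\,-1}$.

**Theorem 3.7 (Matching Learning Rate).** *Let Assumptions 2.1 and 2.2 hold. For a sufficiently small absolute constant $c_1$, choose*
$$\alpha=\frac{c_1\,\epsilon\,\epsilon_J^3}{\sigma^2L_0^4d^2},\qquad \rho_W^{N_c}\le\min\Big\{\frac12,\ \frac{\epsilon\,\epsilon_J}{64\sqrt N\,dL_0^2B}\Big\},\qquad K\ge\frac{4K_*}{c_1}.$$
*Then (7), with or without value tracking, satisfies $\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla J_\delta(\theta_k)\|^2\le\epsilon$.*

A uniformly chosen iterate therefore satisfies (1). Under (3), the optimal number of episodes for Gaussian exploration with radii at least $\delta$ is $\Theta(K_*)$.

**Remark 3.8 (Goldstein stationarity is cheaper).** Consider a smooth objective with gap $O(\Delta)$ and unbiased gradient estimates of second moment at most $G^2$. For $\eta\le\min\{G,\Delta/r\}$, the method of [7] uses $O(G^2\Delta r^{-1}\eta^{-3})$ estimates. It returns a point for which an average of gradients within distance $r$ has expected norm at most $\eta$.

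The symmetric two-point estimator of $\nabla J_\delta$ has second moment at most $L_0^2d(d+2)+d\sigma^2/(2\delta^2)\le4d\sigma^2/\delta^2$. Taking $r=\delta\sqrt d$ and $\eta=\sqrt\epsilon$ gives a Gaussian exploration method with $O(K_*\sqrt\epsilon/L_0)$ episodes. Under (3), criterion (1) therefore costs $\Omega(L_0/\sqrt\epsilon)$ times more than this relaxation, although $r$ is only the typical length of one perturbation.

**Remark 3.9 (Bounded returns).** Our instance has unbounded returns, as [1, Thm. 3.5] allows. Boundedness is assumed in [1, Thm. 3.2], but the episode count there does not depend on the range of the returns. Guarantees of that kind are also covered.

Fix the method and its hard instance. Replace $J$ by $\max\{J,-M\}$ and the Gaussian noise $\xi$ by $\xi\mathbb 1_{\{|\xi|\le M\}}$. Almost surely, the run is unchanged for all large $M$, and the smoothed gradients converge pointwise. By Fatou's lemma, (1) fails for large $M$.

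## IV. Conclusion

In this paper, we showed that Gaussian exploration needs $\Theta(d^2\epsilon_J^{-3}\epsilon^{-2})$ episodes in the regime (3), and that distributed residual feedback attains this number. Two questions remain open. Our lower bound does not cover methods that also evaluate unperturbed or much less perturbed policies, since such policies can pass the gates. For $\epsilon\ll L_0^2/\sqrt d$, we do not know whether Corollary 3.6 is tight.

## Appendix

### A. Proof of Lemma 3.1

The function $D_q$ is convex and $3$-Lipschitz. It satisfies $D_q(0)=w_j$ and
$$\|r-w_jv_q\|\le D_q(r)\le3\|r-w_jv_q\|,\qquad \|r\|\le w_j+D_q(r).\tag{8}$$
Each $P_t$ is $2\ell$-Lipschitz in $y$ and $3\Lambda_j$-Lipschitz in $r_j$. By (4), $\Lambda_j\le2\ell$ and $\sum_j\Lambda_j^2\le800h^3+4\ell^2\le6\ell^2$. Hence $f$ is Lipschitz with constant $\sqrt{58}\,\ell<8\ell$.

Since $U_{j+1}=2U_j+3w_j$,
$$U_{j+1}=3\cdot2^j\sum_{k\le j}2^{-k}w_k\le11700\cdot2^j.\tag{9}$$
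By (8), both cases of (5) satisfy $\phi_{t,j}+\|r_j\|\le H_j+w_j$. Summing over $j$ gives $\sup f\le U_{h+1}$. Also $A_0(0)=0$, so $f(0)\ge P_0(0)\ge0$.

Now fix a node $q$ of level $j$. The terms at levels above $j$ are the same for all leaves under $q$, except that the gate of the last leaf may add at most $2$. Let $\Sigma$ be their common sum without that gate, minus $\sum_{k<j}\|r_k\|$. Every leaf $t$ under $q$ satisfies
$$P_t\le\Sigma-A_t+\phi_{t,j}+U_j+2.\tag{10}$$
The first left leaf and the first right leaf of $q$ lie to the left at all lower levels. For these two leaves,
$$P_t\ge\Sigma-A_t+\phi_{t,j}.\tag{11}$$

For (a), note that $|A_t-A_{t'}|\le40\ell$. By (8), (10) and (11), any right leaf exceeds the first left leaf by at most
$$40\ell+U_{j+1}+2-(\Lambda_j-1)D_q(r_j).$$
This is negative by (9), because $(\Lambda_j-1)w_j/2\ge12350\cdot2^j+650\ell$.

For (b), every left leaf has $\phi_{t,j}\le w_j+2$. The first right leaf therefore exceeds it by at least
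$$-1290+(H_j-1)-(w_j+2)-U_j-2=w_j-1295>0.\qquad\blacksquare$$

### B. Proof of Lemma 3.2

Let $\kappa=1/(200\ell)$. Call $u=(u^0,u^1,\dots,u^h)$ *typical for* $\bar x=(\bar y,\bar r_1,\dots,\bar r_h)$ if
$$\big|s^2\|u^0\|^2-\ell^2\big|\le0.1,\qquad s|\langle u^0,a\rangle|\le0.1\|a\|,\qquad s\|u^j\|\le\kappa\tag{12}$$
for all $a\in\{\bar y,\bar y-z_0,\dots,\bar y-z_T\}$ and all $j\ge1$.

We have $n\ge5\cdot10^5\ell^4m$, so $\kappa/s\ge3\sqrt m$. Standard Gaussian and chi-squared tail bounds and (4) show that $u\sim\mathcal N(0,I_d)$ fails to be typical with probability at most
$$2e^{-n/(800\ell^4)}+2(T+2)e^{-n/(200\ell^2)}+he^{-2m}\le K_*^{-3}.\tag{13}$$

Suppose that $\bar x$ does not find the key of node $T$. We construct a unit vector $e$, independent of $u$, such that the one-sided derivative satisfies $f'(x;e)\ge1/2$ at $x=\bar x+su$ for every typical $u$. This suffices, since dominated convergence then gives
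$$\langle\nabla f_s(\bar x),e\rangle=\mathbb Ef'(\bar x+su;e)\ge\tfrac12-(8\ell+\tfrac12)K_*^{-3}>\tfrac13.$$
To bound $f'(x;e)$, it is enough to bound $P_t'(x;e)$ for the leaves that attain the maximum at $x$.

*Estimates in the first block.* Let $u$ be typical and put $\beta_t=\|\bar y-z_t\|$. By (12),
$$\big|\|y-z_t\|^2-\ell^2-\beta_t^2\big|\le0.2\beta_t+0.1,\qquad A_t(y)\le\tfrac12(\beta_t^2+0.2\beta_t+0.1).\tag{14}$$
If $\beta_t\ge1$, then $\ell^2<\|y-z_t\|^2\le\ell^2+1.3\beta_t^2$. The function $P_t$ depends on $y$ only through $A_t$, with slope at most $-1$. Hence, if $\beta_t\geq 1$ and $e$ is a unit vector in the first block with $\langle z_t-y,e\rangle\ge\gamma\beta_t>0$, then
$$P_t'(x;e)\ge\frac{\ell\,\langle z_t-y,e\rangle}{\|y-z_t\|}\ge\frac\gamma{\sqrt{\beta_t^{-2}+1.3\,\ell^{-2}}}.\tag{15}$$

If $\|\bar y\|\ge30$, take $e=-\bar y/\|\bar y\|$. Every leaf has $\beta_t\ge10$ and $\langle z_t-y,e\rangle\ge\|\bar y\|-20.1\ge0.19\beta_t$. Since $\ell\ge20$, the bound (15) exceeds $1/2$.

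We may therefore assume $\|\bar y\|<30$. Then (14) gives $A_t(y)\le1290$ for all $t$.

*Descent through the tree.* Starting at the root, we maintain the property that, for every typical $u$, all maximizing leaves lie under the current node. Let this node be $q$, of level $j$. Write $\bar r=\bar r_j$ and $r=r_j$, so that $\|r-\bar r\|\le\kappa$. We use the fact that a convex function $g$ satisfies
$$-g'(r;e)\ge\frac{g(r)-g(r+\beta e)}\beta\qquad(\beta>0).\tag{16}$$

*Case 1: $\|\bar r\|\le20\kappa$.* Then $D_q(r)\ge w_j-63\kappa\ge w_j/2$. By Lemma 3.1(a), we may descend to the left.

*Case 2: $\|\bar r-w_jv_q\|\le20\kappa$.* Then $\Lambda_jD_q(r)\le126\ell\kappa\le1$. By Lemma 3.1(b), we may descend to the right.

*Case 3: neither holds, and $w_j-D_q(\bar r)>-\|\bar r\|+4\kappa$.* Then $w_j-D_q(r)>-\|r\|$. Near $x$, every leaf under $q$ thus depends on $r_j$ through $-D_q$ or $-\Lambda_jD_q$. Take $\beta=\|w_jv_q-\bar r\|$ and $e=(w_jv_q-\bar r)/\beta$, placed in block $j$. By (8), $D_q(r)\ge\beta-\kappa$ and $D_q(r+\beta e)\le3\kappa$. So (16) gives $f'(x;e)\ge1-4\kappa/\beta\ge1/2$.

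*Case 4: none of the above holds.* Then $D_q(r)\ge w_j+\|\bar r\|-7\kappa\ge w_j$, so only left leaves of $q$ can be maximizing. Take $\beta=\|\bar r\|$ and $e=-\bar r/\beta$ in block $j$. We have $\|r+\beta e\|\le\kappa$ and $D_q(r+\beta e)\le w_j+3\kappa$. By (16), the two entries of the maximum in (5) have derivatives at least $1-2\kappa/\beta$ and $1-10\kappa/\beta$. Both are at least $1/2$.

*The final leaf.* If Cases 3 and 4 never occur, we reach a leaf $t$ that is the only maximizer for every typical $u$. If $t=T$, then Case 2 held at node $T$, so $\bar x$ finds its key. This was excluded.

Hence $t<T$, and Case 1 held at node $q=t+1$. Let $j$ be the level of this node.

- If $\beta_t>1$, take $e=(z_t-\bar y)/\beta_t$. Then (15) applies with $\gamma=0.9$ and gives $f'(x;e)\ge1/2$.
- If $\beta_t\le1$, then $A_t(y)\le1$ by (14). The second entry of the maximum in $\phi_{t,j}$ is at least $1-63\kappa>0$, so it is strictly the larger one. Take $e=v_q$ in block $j$. Since $\langle v_q,r_j\rangle<w_j$, we get $f'(x;e)=1$. $\blacksquare$

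### C. Proof of Lemma 3.3

A fixed point finds a given random key with probability at most $e^{-m/8}\le K_*^{-3}$, by the spherical cap bound. Also, for every fixed $a\in\mathbb R^n$,
$$\mathbb P(\|z_t-a\|\le3)\le\mathbb P(\|\zeta_t\|>20)+(3\sqrt e/10)^n\le2e^{-n/2}\le K_*^{-3}.\tag{17}$$
Here we bounded the density of $\zeta_t$ by its maximum and the volume of the unit ball by $(2\pi e/n)^{n/2}$.

*Gates stay closed.* Let $\mathcal E$ be the event that every $u_k$ is typical for $\bar x_k$. Given the instance and $\bar x_k$, the direction $u_k$ is standard Gaussian. Thus $\mathbb P(\mathcal E^c)\le KK_*^{-3}$ by (13).

Suppose that $\mathcal E$ holds and $\beta=\|\bar y_k-z_t\|>3$. Put $g=\langle u_k^0,\bar y_k-z_t\rangle/\beta$. Using $2\beta s_kg\ge-\beta^2/9-9s_k^2g^2$ and (12), we obtain
$$\|y_k-z_t\|^2\ge\tfrac89\beta^2+s_k^2(\|u_k^0\|^2-9g^2)\ge8+(1-\ell^{-2})(\ell^2-0.19)\ge(\ell+2/\ell)^2.$$
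Consequently,
$$A_t(y_k)\ge2\ \text{ for all }k,\quad\text{on }\mathcal E\cap\mathcal Z_t^c.\tag{18}$$
This is the only step that uses the restriction to Gaussian exploration.

*A key requires the preceding target.* Fix $q$, of level $j$. Form $\tilde f$ from (6) by deleting the right leaves of $q$ and replacing $\phi_{t,j}$ by $-\|r_j\|$ for its left leaves. Then $\tilde f$ does not involve $v_q$.

If $x$ does not find this key, then
$$w_j-D_q(r_j)\le\langle v_q,r_j\rangle-2\|r_j-\langle v_q,r_j\rangle v_q\|\le-\|r_j\|.\tag{19}$$
When the inner product is negative, the last step is the triangle inequality. Otherwise it follows from $\frac12-\sqrt3<-1$. If also $A_{q-1}(y)\ge2$, then (19) and Lemma 3.1(a) give $f(x)=\tilde f(x)$.

Run the method on $\tilde f$ with the same internal randomness and noise. This run is independent of $v_q$, so it finds the key with probability at most $(K+1)K_*^{-3}$. Suppose that it does not, and that $\mathcal E\cap\mathcal Z_{q-1}^c$ holds in the true run. By (18) and induction on $k$, the two runs coincide. Hence
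$$\mathbb P(\mathcal V_q\cap\mathcal Z_{q-1}^c\cap\mathcal E)\le(K+1)K_*^{-3}.\tag{20}$$

*A target requires the preceding key.* For $t\ge1$, leaf $t$ is a right leaf of node $t$. On $\mathcal V_t^c$, it never attains the maximum at a point $x_k$, by (19) and Lemma 3.1(a). The true run then coincides with the run on $\max_{t'\ne t}P_{t'}$, which is independent of $z_t$. By (17),
$$\mathbb P(\mathcal Z_t\cap\mathcal V_t^c)\le KK_*^{-3}.\tag{21}$$

Outside $\mathcal E^c$ and the events in (20) and (21), we have
$$\mathcal V_T\Rightarrow\mathcal Z_{T-1}\Rightarrow\mathcal V_{T-1}\Rightarrow\dots\Rightarrow\mathcal V_1\Rightarrow\mathcal Z_0.$$
The excluded events have total probability at most $(K+T+2KT)K_*^{-3}\le4/K_*$. $\blacksquare$

### D. Proof of Lemma 3.4

Condition on the keys and on the method's random seed, including the randomness that generates the directions. Then $\bar x_k$ and $x_k$ are functions of the earlier returns $Y_1,\dots,Y_{k-1}$. The vector $\zeta=(\zeta_0,\dots,\zeta_T)$ still has law $\pi=\mathcal N(0,100I/n)$.

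The Gaussian logarithmic Sobolev inequality [18] states that
$$\mathrm{KL}(\nu\|\pi)\le\frac{50}n\int\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|^2d\nu$$
for probability measures $\nu$ with a positive, locally Lipschitz density. Apply it to the posterior of $\zeta$ and average over $Y=(Y_1,\dots,Y_K)$. This bounds the mutual information:
$$I(\zeta;Y)\le\frac{50}n\,\mathbb E\Big\|\sum_{k=1}^K\frac{Y_k-f(x_k)}{\bar\sigma^2}\,\nabla_\zeta f(x_k)\Big\|^2.$$
The gradients are taken with $x_k$ fixed, and are set to zero where they do not exist.

Each $P_t$ depends on $\zeta$ only through $\zeta_t$ and is $2\ell$-Lipschitz in it. Hence $\|\nabla_\zeta f\|\le2\ell$. Given $\zeta$, the summands are martingale differences. Therefore
$$I(\zeta;Y)\le\frac{200\,\ell^2K}{n\bar\sigma^2}.\tag{22}$$

Let $\mathcal Z=\bigcap_{t<T}\mathcal Z_t$. Under the product of the marginal laws of $\zeta$ and $Y$, the targets are independent of each other and of the centers. By (17) and (4), $\mathcal Z$ then has probability at most $(2Ke^{-n/2})^T\le e^{-nT/4}$. Applying the data-processing inequality to the indicator of $\mathcal Z$ gives
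$$\mathbb P(\mathcal Z)\,\frac{nT}4\le I(\zeta;Y)+\log2.$$
Insert (22) and average over the conditioning. $\blacksquare$

### E. Proofs of Theorem 3.5 and Corollary 3.6

Let $R=\delta/s$ and $a=6\sqrt\epsilon\,R$, and define $J(\theta)=af(\theta/R)$. Consider the one-step problem in which agent $i$ observes nothing and plays the action $\theta_i$. Every agent receives $J(\theta)+\xi$, with a common $\xi\sim\mathcal N(0,\sigma^2)$. Assumption 2.2 holds with $B=0$.

Since $n\le d$, we have $a\le\epsilon_J/(8\ell^2)$. By Lemma 3.1, $J$ is Lipschitz with constant $48\sqrt\epsilon\,\ell=L_0$, and
$$\sup J-J(0)\le11700\cdot2^ha\le1500\cdot2^h\epsilon_J/\ell^2\le\Delta.$$
So Assumption 2.1 holds for all keys and targets.

A method for $J$ is a method for $f$ with $\bar\sigma=\sigma/a\ge8\ell^2\sigma/\epsilon_J$ and radii $s_k=\delta_k/R$. These radii satisfy $s_k^2\ge(1-\ell^{-2})s^2$. Since $T\ge\ell^2\Delta/(6000\epsilon_J)$ and $n\ge d/2$,
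$$\frac{n^2T\bar\sigma^2}{\ell^2}\ge\frac{d^2\ell^4\Delta\sigma^2}{375\,\epsilon_J^3}=\frac{K_*}{375\cdot48^4}.$$
If $K\le cK_*$ with $c$ small, Lemmas 3.3 and 3.4 give
$$\mathbb P(\mathcal V_T)\le\frac14+\frac3{nT}+\frac4{K_*}\le\frac13.$$
Outside $\mathcal V_T$, Lemma 3.2 yields
$$\|\nabla J_\delta(\hat\theta)\|=6\sqrt\epsilon\,\|\nabla f_s(\hat\theta/R)\|>2\sqrt\epsilon.$$
This has probability at least $2/3$ on average over the keys and targets, and hence for some fixed choice of them. This proves the theorem.

For the corollary, apply the theorem with $L_0'=\sqrt{\lambda\epsilon}\le L_0$ and $\epsilon_J'=L_0'\delta\sqrt d\le\epsilon_J$. The parameter $\delta$ is unchanged. By (2), $K_*'=K_*L_0'/L_0\le K_*$. Thus (3) holds for the new parameters, and $cK_*'$ is the stated bound. $\blacksquare$

### F. Proof of Theorem 3.7

*Derivatives.* Write $F=J_\delta$. Gaussian integration by parts gives $\nabla^2F(\theta)=\delta^{-1}\mathbb E[\nabla J(\theta+\delta u)u^\top]$. For any matrix $M$, it follows that
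$$\langle\nabla^2F,M\rangle\le\frac{L_0}\delta\,\mathbb E\|Mu\|\le\frac{L_0}\delta\|M\|_{\mathrm F}.$$
Hence $\|\nabla^2F\|_{\mathrm F}\le L_0/\delta$, and at every fixed $\theta$,
$$\mathbb E\,(u^\top\nabla^2F\,u)^2=(\operatorname{tr}\nabla^2F)^2+2\|\nabla^2F\|_{\mathrm F}^2\le3dL_0^2/\delta^2.\tag{23}$$
Similarly, for a unit vector $e$,
$$|\partial_e^3F|=\delta^{-2}\big|\mathbb E[\partial_eJ(\theta+\delta u)(\langle e,u\rangle^2-1)]\big|\le2L_0/\delta^2.\tag{24}$$

*Consensus.* Let $Y_k$ be the average of the local returns in episode $k$. In both variants, the entries of $\mu^k$ have average $Y_k$. The error $E_k=\|\mu^k-Y_k\mathbf 1\|$ satisfies
$$E_{-1}\le\rho_W^{N_c}\sqrt NB,\qquad E_k\le\rho_W^{N_c}(E_{k-1}+2\sqrt NB).$$
By induction, $E_k\le4\rho_W^{N_c}\sqrt NB$. Put $X_k=Y_k-Y_{k-1}$ and $\nu_k=\|u_k\|/\sqrt d$. The choice of $N_c$ turns (7) into
$$\theta_{k+1}=\theta_k+\frac\alpha\delta X_ku_k+\alpha\chi_k,\qquad\|\chi_k\|\le\frac{\epsilon\,\nu_k}{8L_0}.\tag{25}$$

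*Moments of the residual.* Write $X_k=\omega_k+a_k+b_k$, where
$$\omega_k=Y_k-J(\theta_k+\delta u_k),\quad a_k=J(\theta_k+\delta u_k)-J(\theta_k),\quad b_k=J(\theta_k)-Y_{k-1}.$$
Given the past and $u_k$, the variable $\omega_k$ is centered and obeys the moment bounds of Assumption 2.2. Also $|a_k|\le\epsilon_J\nu_k\le\sigma\nu_k$, and $b_k$ is determined by the past. Since $\mathbb E\nu_k^6\le15$,
$$\|X_k\nu_k\|_{L^3}\le C(\sigma+\|b_k\|_{L^3}).$$

The stepsize equals $c_1\epsilon\delta^3/(\sigma^2L_0\sqrt d)$. Using $\epsilon\le L_0^2$ and $L_0\delta\sqrt d\le\sigma$, we get $L_0\alpha\sqrt d/\delta\le c_1$ and $\alpha\epsilon\le c_1\sigma$. Now $b_{k+1}=J(\theta_{k+1})-J(\theta_k)-a_k-\omega_k$, so (25) gives
$$\|b_{k+1}\|_{L^3}\le C\sigma+Cc_1\|b_k\|_{L^3},\qquad\|b_0\|_{L^3}\le C\sigma.$$
For small $c_1$, both $\|b_k\|_{L^3}$ and $\|X_k\nu_k\|_{L^3}$ are therefore at most $C\sigma$, with $C$ independent of $k$ and $c_1$.

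*Ascent.* Put $\tau_k=\alpha X_k/\delta$. The function $F$ is $L_0$-Lipschitz, so Taylor's theorem, (24) and (25) give
$$\begin{aligned}F(\theta_{k+1})-F(\theta_k)\ge{}&\tau_k\langle\nabla F(\theta_k),u_k\rangle-\tfrac12\tau_k^2\,|u_k^\top\nabla^2F(\theta_k)u_k|\\&-\frac{L_0}{3\delta^2}|\tau_k|^3\|u_k\|^3-\frac{\alpha\epsilon\nu_k}8.\end{aligned}$$

The first term has expectation $\alpha\,\mathbb E\|\nabla F(\theta_k)\|^2$, because $X_ku_k/\delta$ has conditional mean $\nabla F(\theta_k)$.

For the second term, the conditional mean of $X_k^2$ given the past and $u_k$ is at most $3(\sigma^2+\sigma^2\nu_k^2+b_k^2)$. By Cauchy–Schwarz in $u_k$ and (23), its expected size is at most
$$C\alpha^2\sigma^2L_0\sqrt d/\delta^3=Cc_1\alpha\epsilon.$$

The third term has expected size at most
$$\frac{CL_0\alpha^3\sigma^3d^{3/2}}{\delta^5}=Cc_1^2\,\alpha\epsilon\cdot\frac\epsilon{L_0^2}\cdot\frac{\epsilon_J}\sigma\le Cc_1^2\alpha\epsilon.$$

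The fourth has expected size at most $\alpha\epsilon/8$. For small $c_1$, the last three terms total at most $\alpha\epsilon/2$.

Finally, $\sup F-F(0)\le\Delta+\epsilon_J\le2\Delta$ and $\alpha\epsilon=c_1\Delta/K_*$. Summing over $k$ gives
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\theta_k)\|^2\le\frac{2\Delta}{\alpha K}+\frac\epsilon2\le\epsilon.\qquad\blacksquare$$
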